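\documentclass[1p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\hz}{\widehat{z}}
\newcommand{\bhz}{\widehat{\mathbf z}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\dA}{\Delta\widehat{A}}
\newcommand{\dB}{\Delta\widehat{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\emach}{\epsilon_{\mathrm{mach}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tpol}{\mathtt{t}p}
\newcommand{\berr}{\eta^{\mathrm{elem}}_{\widetilde{\boldsymbol\gamma}}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Min-Max Elementwise Backward Stability\\
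for a Polynomial Root Finder under Graded Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tisseur and Van Barel compute the roots of a scalar polynomial $p(z)$ of
degree $d$, with $p(0)\ne0$, by applying the QZ algorithm to a tropically
scaled companion pencil. Assuming that QZ has a graded backward error on this
pencil, they showed that their root finder is min-max elementwise backward
stable. A short proof of this theorem is given, under the same assumption.
The perturbed pencil is not reduced to companion form. Its determinant is
multiplied out, and one inequality bounds every term by the Newton polygon of
$p(z)$. Counting the terms then yields the explicit bound
$(1+\eps)^{(d+1)(2d+1)}-1$ on the backward error whenever this number is less
than one, where $\eps$ is the size of the graded perturbation. An example shows
that the order $d^2\eps$ is best possible for the perturbations that the
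assumption allows.
\end{abstract}

\begin{keyword}
zeros of polynomials \sep elementwise backward error \sep tropical roots \sep
companion linearization \sep graded perturbation
\MSC 65F15 \sep 65H04 \sep 15A22 \sep 15A80
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

Suppose that a root finder returns approximations
$\bhz=[\hz_1,\ldots,\hz_d]^T$ to the zeros of the complex polynomial
$$
        p(z)=\sum_{i=0}^d p_iz^i,\qquad d\ge1,\quad p_0p_d\ne0 .
$$
A backward error for $\bhz$ compares the coefficients of $p(z)$ with those of a
polynomial whose zeros are exactly $\hz_1,\ldots,\hz_d$. A normwise comparison
says little about the small coefficients, while a small relative error in every
coefficient cannot be guaranteed even for quadratics~\cite{MVD}. The min-max
elementwise backward error of Tisseur and Van Barel~\cite{TVB} lies between the
two: it measures the error in $p_i$ against the height of the Newton polygon
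at~$i$. Its relation to other measures was studied by Telen, Timme and
Van Barel~\cite{TTVB}.

The main theorem of~\cite{TVB}, Theorem~2 there, concerns a root finder that
applies the QZ algorithm to a scaled companion pencil. It states that if the
backward error of QZ is graded like the pencil, then the min-max backward error
of the roots is of the order of the machine precision $\emach$. The proof
in~\cite{TVB} follows Van Dooren and Dewilde~\cite{VDD} and brings the perturbed
pencil back to companion form by a sequence of eliminations, whose order is
displayed for a $4\times4$ example. Each elimination has to keep one
perturbation small, keep the other graded, and preserve the zeros already
created. The scaling is then undone and the result is compared with a formula
for the weights of the backward error \cite[Thm.~1]{TVB}.

We show that neither the eliminations nor this formula are needed. The computed
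roots are the zeros of the determinant of the perturbed pencil, and it suffices
to bound each term of that determinant separately. We recall the backward error
in section~\ref{sec_def} and the root finder in section~\ref{sec_algo}. The
theorem is proved in section~\ref{sec_be}, where the only estimate is
inequality~\eqref{eq.term}. In section~\ref{sec_deg} we go beyond the statement
in~\cite{TVB} and show that, under the same assumption, the perturbation of the
pencil is amplified by a factor of order at most $d^2$, and that this order is
attained. Section~\ref{sec_concl} concludes. We take the definitions, the
algorithm and the assumption from~\cite{TVB}, but we use none of its results.

Studying the determinant of a perturbed companion form is an old idea. Edelman
and Murakami~\cite{EM} found its coefficients to first order, and first order
analyses based on the adjugate are given in~\cite{DDP} for Fiedler matrices and
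in~\cite{NRV} for structured perturbations. Bounding a determinant by its
largest term times the number of its terms is familiar in tropical linear
algebra, see for example~\cite{AGM}, and elementary symmetric functions of the
roots are compared with products of tropical roots in \cite[Sec.~3.1]{TTVB}.
What we add is the observation that a termwise bound matches the grading
exactly, together with the count in section~\ref{sec_deg}. The proof
in~\cite{TVB} is the only earlier proof of the theorem known to us.
P\'erez~\cite{Perez} also cites a work entitled \emph{Coefficientwise backward
errors under graded perturbations of Lagrange and companion linearizations}; we
have not seen it and cannot compare our argument with it.

\section{Min-max backward error and tropical roots}\label{sec_def}

Associate with $p(z)$ the max-times polynomial $\tpol(x)=\max_j|p_j|x^j$ and the
weights
\begin{equation}\label{def.gamma}
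        \tg_i=\inf_{x>0}\frac{\tpol(x)}{x^i},\qquad i=0,\ldots,d.
\end{equation}
This is \cite[(2.13)--(2.14)]{TVB} with the cases $p_i\ne0$ and $p_i=0$ written
as one formula.

\begin{definition}[Min-max elementwise backward error~\cite{TVB}]\label{def01}
The min-max elementwise backward error of $\bhz$ is
$$
        \berr(\bhz)=\inf_q\ \max_{0\le i\le d}\frac{|q_i-p_i|}{\tg_i},
$$
where $q(z)=\sum_{i=0}^d q_iz^i$ ranges over the nonzero scalar multiples of
$\prod_{k=1}^d(z-\hz_k)$.
\end{definition}

The Newton polygon of $p(z)$ is the graph of the smallest concave function $h$
on $[0,d]$ such that $h(i)\ge\log|p_i|$ for all $i$. It passes through the
points $(0,\log|p_0|)$ and $(d,\log|p_d|)$. The tropical roots, repeated
according to multiplicity, are defined from its slopes by
$\log\tau_j=h(j-1)-h(j)$; they are written $\widetilde\tau_j$ in~\cite{TVB}.
By concavity,
$$
        0<\tau_1\le\tau_2\le\cdots\le\tau_d .
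$$
The heights $w_i=e^{h(i)}$ satisfy
\begin{equation}\label{eq.w}
        w_i=\frac{w_0}{\tau_1\cdots\tau_i},\qquad w_d=|p_d|,\qquad
        |p_i|\le w_i\le\tg_i .
\end{equation}
Only the last inequality is not immediate. For each $x>0$, the affine function
$s\mapsto\log\tpol(x)-s\log x$ is at least $\log|p_j|$ at $s=j$ for every $j$.
It is therefore at least $h$, which gives $w_i\le\tpol(x)/x^i$.

\section{The root solver and its scaled companion pencil}\label{sec_algo}

Rows and columns are numbered from $0$ to $d$. The root finder starts from the
companion pencil
$$
C(z)=\begin{bmatrix}
p_d & p_{d-1} & \cdots & p_0\\
1 & -z & & \\
 & \ddots & \ddots & \\
 & & 1 & -z
\end{bmatrix},
\qquad \det C(z)=(-1)^dp(z).
$$
Since $w_i=|p_d|\tau_{i+1}\cdots\tau_d$, the scaling matrices of
\cite[(4.3)--(4.4)]{TVB} are
$$
D_l=|p_d|^{-1}\operatorname{diag}(1,w_d,\ldots,w_1),\qquad
D_r=|p_d|\operatorname{diag}(w_d^{-1},\ldots,w_0^{-1}),
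$$
and the scaled pencil is
\begin{equation}\label{eq.pencil}
\hA-z\hB=D_lC(z)D_r=\begin{bmatrix}
p_d/w_d & p_{d-1}/w_{d-1} & \cdots & p_0/w_0\\
1 & -zb_1 & & \\
 & \ddots & \ddots & \\
 & & 1 & -zb_d
\end{bmatrix},
\end{equation}
where $b_c=1/\tau_{d-c+1}$ for $c=1,\ldots,d$. We put $b_0=0$. From
$|p_i|\le w_i$ and $\det(D_lD_r)=1/w_0$ we obtain
\begin{equation}\label{eq.facts}
        |\hA_{rc}|\le1,\qquad |\hB_{rc}|\le b_c,\qquad
        p(z)=(-1)^dw_0\det(\hA-z\hB).
\end{equation}

\begin{algorithm}
\caption{The root finder of Tisseur and Van Barel~\cite{TVB}\label{alg01}}
\begin{algorithmic}
\State Compute the tropical roots of $p(z)$ and form $\hA-z\hB$ in
       \eqref{eq.pencil}.
\State Split off the eigenvalue at infinity by a Givens rotation of rows $0$
       and $1$.
\State Run the QZ algorithm, with a strict criterion for deflation at infinity.
\State Return the remaining $d$ eigenvalues $\hz_1,\ldots,\hz_d$.
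\end{algorithmic}
\end{algorithm}

\section{Backward stability of Algorithm~\ref{alg01}}\label{sec_be}

The following hypothesis is Assumption~1 of~\cite{TVB}, with a name given to the
size of the perturbation. It is all that we use about the last three steps of
the algorithm.

\begin{assumption}\label{ass01}
The generalized Schur form computed in Algorithm~\ref{alg01} is exact for a
pencil $(\hA+\dA)-z(\hB+\dB)$ such that, for some $\eps=\OO(\emach)$,
\begin{equation}\label{eq.graded}
        |\dA_{rc}|\le\eps,\qquad |\dB_{rc}|\le\eps\, b_c,
        \qquad 0\le r,c\le d.
\end{equation}
In particular, column $0$ of $\dB$ is zero.
\end{assumption}

\begin{theorem}[Tisseur and Van Barel]\label{thm.main}
Under Assumption~\ref{ass01}, the roots computed by Algorithm~\ref{alg01}
satisfy $\berr(\bhz)=\OO(\emach)$. More precisely, there is a constant $K$,
depending only on $d$, such that $\berr(\bhz)\le K\eps$ whenever $K\eps<1$.
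\end{theorem}

\begin{proof}
Expand
\begin{equation}\label{def.q}
        q(z)=(-1)^dw_0\det\bigl(\hA+\dA-z\hB-z\dB\bigr)
\end{equation}
by the Leibniz formula and multiply out. This gives $K=4^{d+1}(d+1)!$ terms.
Each is $\pm w_0$ times a product of entries of $\hA$, $\dA$, $z\hB$ and $z\dB$,
with one factor from each row and each column. By~\eqref{eq.facts}, the terms
with no factor from $\dA$ or $z\dB$ add up to $p(z)$.

Consider a nonzero term of degree $i$ with $k$ factors from $\dA$ or $z\dB$. Its
$i$ factors containing $z$ lie in distinct columns $c_1,\ldots,c_i$. None of
these is column $0$, so $i\le d$. The $i$ largest of $b_1,\ldots,b_d$ are
$1/\tau_1,\ldots,1/\tau_i$. Hence, by \eqref{eq.facts} and~\eqref{eq.graded},
the coefficient of the term has modulus at most
\begin{equation}\label{eq.term}
        \eps^k\,w_0\,b_{c_1}\cdots b_{c_i}
        \le\eps^k\,\frac{w_0}{\tau_1\cdots\tau_i}=\eps^k\,w_i .
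\end{equation}

Let $K\eps<1$. Summing over the terms with $k\ge1$ gives
$|q_i-p_i|\le K\eps\,w_i$ for all $i$. Since $w_d=|p_d|$, we have $q_d\ne0$. So
the perturbed pencil has exactly $d$ finite eigenvalues, the zeros of $q(z)$,
and these are $\hz_1,\ldots,\hz_d$. As $w_i\le\tg_i$, Definition~\ref{def01}
gives $\berr(\bhz)\le K\eps$.
\end{proof}

\section{Dependence of the backward error on the degree}\label{sec_deg}

The theorem of~\cite{TVB} does not specify a constant, and its proof is now
complete. The value of $K$ above is far too large, because almost all the terms
are zero. Counting only the nonzero ones gives a constant of the right order.

\begin{theorem}\label{thm.const}
Let Assumption~\ref{ass01} hold, and put
$$
        N=(d+1)(2d+1),\qquad \delta=(1+\eps)^N-1 .
$$
Then the polynomial \eqref{def.q} satisfies $|q_i-p_i|\le\delta\,w_i$ for
$i=0,\ldots,d$. If $\delta<1$, then $\berr(\bhz)\le\delta$. In particular,
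$\berr(\bhz)\le2N\eps$ whenever $2N\eps<1$.
\end{theorem}

\begin{proof}
There are $N$ entries in $\dA$ and in columns $1,\ldots,d$ of $\dB$, where an
entry is identified by its matrix and its position. We claim that a nonzero term
of \eqref{def.q} is determined by its degree and by the set of these entries
that it contains.

These data fix the set $R$ of rows and the set $J$ of columns left for the
unperturbed factors, as well as the total degree $m$ of those factors. As $\hA$
and $\hB$ have no nonzero position in common, it remains to recover the
bijection $\sigma:R\to J$ that gives their positions. For $r\in R\setminus\{0\}$,
\eqref{eq.pencil} shows that $\sigma(r)\in\{r-1,r\}$ and that the factor in row
$r$ has degree $\sigma(r)-(r-1)$. Row $0$ of \eqref{eq.pencil} has degree zero.
So if $0\in R$, then
$$
        m=\sum_{c\in J}c\;-\;\sigma(0)\;-\sum_{r\in R\setminus\{0\}}(r-1),
$$
which determines $\sigma(0)$. Whether or not $0\in R$, the image of
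$R\setminus\{0\}$ is now known. On this set $\sigma$ is increasing, because
$r<r'$ implies $\sigma(r)\le r\le r'-1\le\sigma(r')$. This determines $\sigma$
and proves the claim.

Thus at most $\binom Nk$ nonzero terms of degree $i$ have $k$ factors from $\dA$
or $z\dB$, and \eqref{eq.term} gives
$$
        |q_i-p_i|\le\sum_{k=1}^N\binom Nk\eps^k\,w_i=\delta\,w_i .
$$
If $\delta<1$, then $q_d\ne0$ and $\berr(\bhz)\le\delta$ as before. Finally,
$\delta\le e^{N\eps}-1\le2N\eps$ when $2N\eps<1$.
\end{proof}

The experiments in~\cite{TVB} and the definition in~\cite{TTVB} use the
particular multiple $\tp(z)=p_d\prod_k(z-\hz_k)$, and the bound carries over to
it. If $\delta<1$, then $q_d=(1+\theta)p_d$ with $|\theta|\le\delta$, and
$\tp(z)=q(z)/(1+\theta)$. By \eqref{eq.w},
$$
        |\tp_i-p_i|=\frac{|q_i-p_i-\theta p_i|}{|1+\theta|}
        \le\frac{2\delta}{1-\delta}\,\tg_i,\qquad i=0,\ldots,d.
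$$

The next example shows that no constant of smaller order than $d^2$ follows from
the bounds~\eqref{eq.graded}.

\begin{example}\label{ex.sharp}
Let $p(z)=1+z+\cdots+z^d$. All the $\tau_j$, $w_i$ and $\tg_i$ are equal to
one, so $\hA-z\hB=C(z)$. Take $\dB=0$, and take $\dA_{rc}=\eps$ for
$1\le r\le c\le d$ and $\dA_{rc}=0$ otherwise. Rows $1,\ldots,d$ of the
perturbed pencil annihilate the vector $v$ given by
$$
        v_d=1,\qquad v_{r-1}=zv_r-\eps\sum_{c=r}^dv_c,\quad r=d,\ldots,1.
$$
These rows and columns $0,\ldots,d-1$ form a unit upper triangular matrix.
Replacing the last column of the pencil by the product of the pencil with $v$
therefore shows that $q(z)=v_0+\cdots+v_d$. Hence $q_d=1$ and, for fixed $d$ and
$\eps\to0$,
$$
        q(z)=p(z)-\eps\sum_{0\le j<r\le c\le d}z^{(r-1-j)+(d-c)}+\OO(\eps^2).
$$
The exponent $i$ occurs for $d-i$ values of $j$, with $i+1$ pairs $(r,c)$ for
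each of them. So
$$
        q_i=1-(i+1)(d-i)\eps+\OO(\eps^2).
$$
For every scalar $\mu$ we have $1-q_i=(1-\mu q_i)-q_i(1-\mu q_d)$. Taking
$i=\lfloor d/2\rfloor$, we find that the zeros $\bhz$ of $q(z)$ satisfy
$$
        \berr(\bhz)\ge\frac{|1-q_i|}{1+|q_i|}
        \ge\frac{d^2}{8}\,\eps-\OO(\eps^2).
$$
This perturbation satisfies \eqref{eq.graded}; we do not claim that the QZ
algorithm produces it.
\end{example}

\section{Conclusions}\label{sec_concl}

We proved the backward stability theorem of Tisseur and Van Barel from one
observation: a term of degree $i$ in the perturbed determinant takes its powers
of $z$ from $i$ different columns, so the column grading bounds it by the Newton
polygon at~$i$. A count of the nonzero terms gave an explicit bound, with no
higher order terms neglected, whose order $d^2\eps$ is optimal for small graded
perturbations.

As in~\cite{TVB}, the theorem concerns scalar polynomials and is conditional on
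Assumption~\ref{ass01}. That assumption is supported by the experiments
in~\cite{TVB,VBT}. Whether the QZ algorithm produces graded perturbations is
described as an open question in~\cite{Perez}, and it is not addressed here.

\begin{thebibliography}{10}

\bibitem{AGM}
M.~Akian, S.~Gaubert, and A.~Marchesini.
\newblock Tropical bounds for eigenvalues of matrices.
\newblock {\em Linear Algebra Appl.}, 446:281--303, 2014.

\bibitem{DDP}
F.~De~Ter\'an, F.~M. Dopico, and J.~P\'erez.
\newblock Backward stability of polynomial root-finding using Fiedler companion
matrices.
\newblock {\em IMA J. Numer. Anal.}, 36:133--173, 2016.

\bibitem{EM}
A.~Edelman and H.~Murakami.
\newblock Polynomial roots from companion matrix eigenvalues.
\newblock {\em Math. Comp.}, 64:763--776, 1995.

\bibitem{MVD}
N.~Mastronardi and P.~Van~Dooren.
\newblock Revisiting the stability of computing the roots of a quadratic
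polynomial.
\newblock {\em Electron. Trans. Numer. Anal.}, 44:73--82, 2015.

\bibitem{NRV}
V.~Noferini, L.~Robol, and R.~Vandebril.
\newblock Structured backward errors in linearizations.
\newblock {\em Electron. Trans. Numer. Anal.}, 54:420--442, 2021.

\bibitem{Perez}
J.~P\'erez.
\newblock Scaled companion linearizations for coefficientwise backward
stability.
\newblock arXiv:2610.20285, 2026.

\bibitem{TTVB}
S.~Telen, S.~Timme, and M.~Van~Barel.
\newblock Backward error measures for roots of polynomials.
\newblock {\em Numer. Algorithms}, 87:19--39, 2021. arXiv:2003.09618.

\bibitem{TVB}
F.~Tisseur and M.~Van~Barel.
\newblock Min-max elementwise backward error for roots of polynomials and a
corresponding backward stable root finder.
\newblock {\em Linear Algebra Appl.}, 623:454--477, 2021.
\newblock Our references are to the January 2020 version, arXiv:2001.05281.

\bibitem{VBT}
M.~Van~Barel and F.~Tisseur.
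\newblock Polynomial eigenvalue solver based on tropically scaled Lagrange
linearization.
\newblock {\em Linear Algebra Appl.}, 542:186--208, 2018.

\bibitem{VDD}
P.~Van~Dooren and P.~Dewilde.
\newblock The eigenstructure of an arbitrary polynomial matrix: computational
aspects.
\newblock {\em Linear Algebra Appl.}, 50:545--579, 1983.

\end{thebibliography}

\end{document}
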